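# Sharp Noise Tolerance of the Asymmetry Coefficient Under Independent Contamination

Claude

*Autonomous unpublished manuscript*

*Abstract:* The sign of the asymmetry coefficient $H(X)-H(Y)$ is used to orient a generative exposure mapping $Y=g(X)$, and noise in the outcome can reverse it. The tolerance bound of Purkayastha and Song needs $Y$ to have finite Fisher information, which the assumptions behind their inference exclude. We bound the entropy added by independent noise of finite variance without any smoothness condition. The bound involves only the quantile function of the noise and the total variation distance between $Y$ and its shifts. For every such noise law, it is best possible over each class defined by a continuous concave majorant of that distance which rises from zero to one on a bounded interval. For outcome densities of bounded variation and noise of given variance, we find the exact worst-case tolerance at every noise level. This also gives the capacity of the power-constrained channel with uniform noise. Finally, if $s$ is the product of the noise variance and the Fisher information of $Y$, the largest added entropy is asymptotic to $\pi^{-2}s\log(1/s)$ as $s\to0$. The Gaussian bound $\frac12\log(1+s)$ therefore fails for general independent noise.

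*Key words and phrases:* channel capacity, differential entropy, directionality, theta function, total variation.

## 1. Introduction

A direction inferred between two variables is credible only if it survives measurement error. Purkayastha and Song (2023) infer direction in a generative exposure mapping (GEM) $Y=g(X)$ from the coefficient $C_{X\to Y}=H(X)-H(Y)$. For a contaminated outcome $Y^*=Y+\epsilon$ with $\mathbb V(\epsilon)=\sigma$, their Theorem 1 states that
$$H(Y^*)-H(Y)\le \tfrac12\log\{1+\sigma' I(Y)\}. \tag{1.1}$$
Here $I(Y)$ is the Fisher information, and $\sigma'$ is the variance of a Gaussian noise that adds at least as much entropy as $\epsilon$. A positive coefficient thus keeps its sign when $\sigma'I(Y)<\exp(2C_{X\to Y})-1$.

This guarantee has two limitations. First, their inference assumes that the density of $Y$ is bounded away from zero on its support (their Assumption 5). Such a density is discontinuous on the line, so $I(Y)=\infty$. Differentiating only inside the support is no remedy, since a uniform $Y$ would then have $I(Y)=0$ and violate (1.1). Second, $\sigma'$ is not related to the actual variance $\sigma$. We determine what can be guaranteed in both situations when the noise is independent of the exposure.

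Inequality (1.1) goes back to Daniušis et al. (2010, Lemma 2), and its Gaussian case is a form of the theorem of Costa (1985). Courtade (2016) allows any noise of finite Fisher information, and the bound of Aras et al. (2019) covers log-concave noise. Both still require $I(Y)<\infty$. Audenaert (2014) bounds mutual information through total variation distances, but his bound contains the discrete entropy of the noise and is infinite for continuous noise. The problem can also be read as one of channel capacity, with $\epsilon$ as the input and $Y$ as the disturbance. Prelov (1980) studied weak inputs for a fixed nonsmooth disturbance. The uniform disturbance has been studied under amplitude constraints (Oettli, 1974; Stapmanns et al., 2025), and its power-constrained capacity is bounded in the theory of dithered quantization (Zamir and Feder, 1992). We know of no earlier exact formula for that capacity.

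Our main result is an entropy inequality that needs no smoothness and becomes an identity for uniform outcomes, whatever the noise law. From it we obtain the exact worst-case tolerance for outcome densities of bounded variation. For a small coefficient $C$, the tolerated variance is then of order $C^2$, whereas (1.1) suggests order $C$. Even with finite Fisher information, the worst-case order is $C/\log(1/C)$, and we find its constant.

Section 2 fixes the model. Section 3 treats noise of a given law, and Section 4 treats noise of a given variance. Section 5 applies the bounds to the power functions simulated by Purkayastha and Song, and Section 6 discusses their scope. The proofs are in the Supplementary Materials.

## 2. Preliminaries

### 2.1 The contaminated model

All variables are real-valued. The following assumption is in force in Sections 2–5.

**Assumption A.** The outcome $Y=g(X)$ has a density $f$ and finite variance, and $H(X)$ and $H(Y)$ are finite. The noise $\epsilon$ is independent of $X$, with mean zero and variance $\sigma\in(0,\infty)$.

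The *entropy gain* is $\Delta(Y,\epsilon)=H(Y+\epsilon)-H(Y)$. It equals the mutual information between $\epsilon$ and $Y^*$, and
$$C_{X\to Y^*}=C_{X\to Y}-\Delta(Y,\epsilon).$$
Since $\Delta\ge0$, only a positive coefficient can be reversed.

**Remark 1.** Each outcome in our lower bounds is supported on finitely many bounded intervals, with a positive continuous density inside each. Such a law arises from a GEM with any prescribed coefficient $C>0$. If the intervals have masses $p_j$, take $X$ uniform on disjoint intervals of lengths $p_je^{H(Y)+C}$, and apply a quantile transform on each. A uniform exposure satisfies the functional orthogonality assumption of Purkayastha and Song. The average of $\log g'$ is $-C$, so $g$ is contracting in their sense. Our lower bounds therefore hold within their model.

### 2.2 Measures of regularity

**Definition 1.** The *shift modulus* of $Y$ and its *slope* are
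$$\omega_Y(t)=\frac12\int|f(y-t)-f(y)|\,dy,\qquad \tau_Y=\sup_{t>0}\frac{\omega_Y(t)}{t}.$$

The slope is half the total variation of $f$ on the whole line, including jumps at the ends of the support. For a unimodal density it is $\sup f$. If $Y$ is uniform on an interval of length $w$, then $\omega_Y(t)=\min(t/w,1)$.

We set $I(Y)=4\int\{(\sqrt f)'\}^2$ when $\sqrt f$ is locally absolutely continuous on $\mathbb R$, and $I(Y)=\infty$ otherwise. Throughout, $U$ is uniform on $(-\frac12,\frac12)$ and independent of the noise, and $Q$ is the quantile function of $\epsilon$.

## 3. Asymmetry under noise of a given law

For a nonnegative function $\omega$, define
$$\mathcal J(\omega,Q)=\iint_{0<u<v<1}\frac{\omega\{Q(v)-Q(u)\}}{v-u}\,du\,dv .$$

**Theorem 1.** *Under Assumption A,*
$$\Delta(Y,\epsilon)\le\mathcal J(\omega_Y,Q), \tag{3.1}$$
*with equality for every noise law when $Y$ is uniform on an interval. In particular, if $\tau_Y<\infty$, then*
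$$\Delta(Y,\epsilon)\le H(U+\tau_Y\epsilon). \tag{3.2}$$

Among outcomes with a given slope, the uniform one is therefore the most sensitive to every noise law. The bound is also sharp for other moduli.

**Definition 2.** A function $\omega:[0,\infty)\to[0,1]$ is *admissible* if it is continuous and concave, $\omega(0)=0$, and $\omega(t_0)=1$ for some finite $t_0$.

**Theorem 2.** *For every admissible $\omega$ and every noise law in Assumption A,*
$$\sup_{Y:\ \omega_Y\le\omega}\Delta(Y,\epsilon)=\mathcal J(\omega,Q).$$
*The supremum is unchanged if $f$ must be a step function with finitely many steps.*

Step densities are bounded away from zero and infinity on their support, so that condition does not improve the bound.

**Remark 2.** The proof of (3.1) does not use additivity. Take any family $(P_x)_{x\in\mathbb R}$ with jointly measurable densities, and any prior with quantile function $Q$. The mutual information between parameter and observation is at most
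$$\iint_{0<u<v<1}\frac{d_{TV}(P_{Q(u)},P_{Q(v)})}{v-u}\,du\,dv .$$
For a finitely supported prior, the integral of $1/(v-u)$ over $\{Q(u)\ne Q(v)\}$ is the discrete entropy of the prior. This follows from the equality case with a sufficiently narrow uniform outcome. Replacing each distance by the largest one then recovers the classical case of the bound of Audenaert (2014).

## 4. Asymmetry under noise of a given variance

The shape of the noise is usually unknown, so we now maximize over it.

### 4.1 Contamination for densities of bounded variation

For $\lambda>0$ and $r>0$, let
$$B(\lambda)=\frac{\pi^2}{12\lambda}+\sum_{m=1}^\infty\log(1-e^{-2m\lambda}),\qquad \Psi(r)=\min_{\lambda>0}\{\lambda r^2+B(\lambda)\}. \tag{4.1}$$
With $j$ running over $\mathbb Z+\frac12$, let
$$F_\lambda(x)=\frac{\sum_{j>0}e^{-\lambda(x-j)^2}}{\sum_{j}e^{-\lambda(x-j)^2}} .$$

**Theorem 3.** *The minimum in (4.1) is attained at a unique $\lambda(r)$, and $F_{\lambda(r)}$ is a distribution function with mean zero and variance $r^2$. Under Assumption A, if $\tau_Y<\infty$ and $r=\tau_Y\sqrt\sigma$, then*
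$$\Delta(Y,\epsilon)\le\Psi(r)<\frac{\pi r}{\sqrt3}. \tag{4.2}$$
*The first inequality is an equality if and only if $Y$ is uniform on an interval and $\tau_Y\epsilon\sim F_{\lambda(r)}$. Moreover, $\Psi(r)\sim\pi r/\sqrt3$ as $r\to0$.*

**Corollary 1.** *For $C>0$, put*
$$T(C)=\sup_{\lambda>0}\frac{C-B(\lambda)}{\lambda}.$$
*Under Assumption A, if $C_{X\to Y}=C$ and $\sigma\tau_Y^2<T(C)$, then $C_{X\to Y^*}>0$.*

*Conversely, if $\sigma\tau^2\ge T(C)$, there is a contracting GEM with uniform exposure, coefficient $C$ and $\tau_Y=\tau$ for which some independent noise of variance $\sigma$ gives $C_{X\to Y^*}\le0$.*

*We have $T(C)>3C^2/\pi^2$, and the ratio of the two sides tends to one as $C\to0$.*

**Remark 3.** By Theorem 3, $\Psi(\sqrt P)$ is the capacity of the channel $x\mapsto x+U$ under average power $P$. This is also the largest capacity among additive disturbances of finite variance and slope one. For large $\lambda$, the terms $j=\pm\frac12$ dominate and $F_\lambda$ is close to a logistic law. This agrees with the fact that the logistic law maximizes cumulative paired entropy at fixed variance (Klein, Mangold and Doll, 2016).

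### 4.2 Contamination for rougher densities

A critical point of $g$ can make $f$ unbounded, so that $\tau_Y=\infty$. Theorems 1 and 2 still determine the worst gain within a factor of four.

**Corollary 2.** *Let $\omega$ be admissible and $D(x)=\int_0^x\omega(t)\,dt/t$. Over pairs satisfying Assumption A with $\omega_Y\le\omega$ and noise variance $\sigma$,*
$$\tfrac12D(\sqrt{2\sigma})\le\sup\Delta(Y,\epsilon)\le2D(\sqrt{2\sigma}).$$
*Hence the GEMs with $\omega_Y\le\omega$ and a given coefficient $C>0$ share a positive noise tolerance if and only if $D(1)<\infty$.*

### 4.3 Contamination for densities of finite Fisher information

We return to the setting of (1.1). Let $\Gamma(s)$ be the supremum of $\Delta(Y,\epsilon)$ under Assumption A and the constraint $\sigma I(Y)\le s$.

**Theorem 4.** *As $s\to0$,*
$$\Gamma(s)=\{1+o(1)\}\,\frac{s}{\pi^2}\log\frac1s .$$

**Remark 4.** The right side of (1.1) is at most $\sigma'I(Y)/2$, so no fixed multiple of $\sigma$ can serve as $\sigma'$. By Remark 1 and the monotonicity of $\Gamma$, the worst-case threshold for $\sigma I(Y)$ is asymptotic to $\pi^2C/\log(1/C)$ as $C\to0$. Taking $\sigma'=\sigma$ would give the much larger value $e^{2C}-1\sim2C$.

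## 5. Application

Purkayastha and Song simulate $g(x)=x^k$ with $X$ uniform on $(0,1)$ and $k\in\{\frac13,\frac12,2,3\}$. The population coefficient is $C=k-1-\log k$. Each outcome density jumps at $y=1$, so (1.1) gives no guarantee.

For $k<1$, the density is increasing and $\tau_Y=1/k$. Corollary 1 preserves the sign whenever $\sqrt\sigma\le\sqrt3\,kC/\pi$. For $k>1$, the density is decreasing and $\omega_Y(t)=\min(t^{1/k},1)$. Corollary 2 preserves the sign whenever $2k(2\sigma)^{1/(2k)}<C$.

*Table 1. Noise standard deviations up to which every independent noise preserves the sign, rounded down.*

| $g(x)$ | $x^{1/3}$ | $x^{1/2}$ | $x^2$ | $x^3$ |
|---|---|---|---|---|
| $C_{X\to Y}$ | 0.432 | 0.193 | 0.307 | 0.901 |
| $\sqrt\sigma$ | 0.079 | 0.053 | 0.004 | 0.002 |

These values are sufficient conditions, not the exact thresholds of the individual mappings. The underlying bounds do have the correct order in $\sigma$. To see this, let $\epsilon=\pm\sqrt\sigma$ with equal probabilities. A fraction $\omega_Y(2\sqrt\sigma)$ of one shifted law lies outside the support of the other and reveals the sign of $\epsilon$. Thus $\Delta\ge\frac12\omega_Y(2\sqrt\sigma)\log2$. As $\sigma\to0$, the worst gain is of order $\sigma^{1/2}$ for $k<1$ and $\sigma^{1/(2k)}$ for $k>1$.

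## 6. Concluding remarks

For independent noise, the shift modulus gives sharp robustness guarantees for the discontinuous densities on which inference for the asymmetry coefficient is based.

Independence cannot be dropped. Let $Y$ be uniform on $(0,1)$ and $\epsilon=(Y-1+t)_+-(t-Y)_+$ with $0<t<\frac12$. This noise has mean zero and variance $2t^3/3$. It stretches two intervals of length $t$ by a factor of two, so the gain is $2t\log2$. This is of order $\sigma^{1/3}$ and violates (4.2) for small $t$.

We have not determined $\Gamma(s)$ at fixed $s$, and we have not treated vector outcomes.

## Supplementary Materials

### I. Proof of Theorem 1

Put $b(u)=-1-\frac12\log\{u(1-u)\}$ on $(0,1)$. This function is integrable and bounded below, and $\int_0^1b=0$.

**Lemma 1.** *Let $\ell\ge0$ be integrable on $(0,1)$, with $m=\int\ell>0$. Then*
$$\int_0^1\ell\log\frac{\ell}{m}\le\frac12\iint_{u<v}\frac{|\ell(u)-\ell(v)|}{v-u}\,du\,dv+\int_0^1b\,\ell. \tag{S.1}$$
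*When the right side is finite, equality holds if and only if $\ell$ is almost everywhere a multiple of the indicator of an interval.*

For indicators, this is a one-dimensional form of the isoperimetric inequality for the $0$-fractional perimeter (De Luca, Novaga and Ponsiglione, 2021). We give a direct proof.

*Proof.* First let $\ell=1_S$ with $|S|=p>0$, and put $k_\delta(t)=1/(t+\delta)$. We integrate the identity
$$\tfrac12|1_S(u)-1_S(v)|=\tfrac12\{1_S(u)+1_S(v)\}-1_S(u)1_S(v)$$
against $k_\delta(v-u)$ over $u<v$. As $\delta\downarrow0$, the first term on the right contributes
$$\frac12\int_S\log\frac{(u+\delta)(1-u+\delta)}{\delta^2}\,du=p\log\frac1\delta-p-\int_Sb+o(1).$$

For the second term, let $\rho(u)=|S\cap(0,u)|$. This map is nondecreasing and $1$-Lipschitz, and it sends Lebesgue measure on $S$ to Lebesgue measure on $(0,p)$. Hence
$$\iint_{u<v;\ u,v\in S}k_\delta\{\rho(v)-\rho(u)\}\,du\,dv=\int_0^p\frac{p-t}{t+\delta}\,dt=p\log\frac1\delta+p\log p-p+o(1).$$
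Subtracting and using monotone convergence gives
$$\frac12\iint_{u<v}\frac{|1_S(u)-1_S(v)|}{v-u}+\int_Sb-p\log\frac1p
=\lim_{\delta\downarrow0}\iint_{u<v;\ u,v\in S}\big[k_\delta\{\rho(v)-\rho(u)\}-k_\delta(v-u)\big].$$
The last integrand is nonnegative and increases as $\delta\downarrow0$. This proves (S.1) for indicators. The limit vanishes exactly when $\rho(v)-\rho(u)=v-u$ for almost all $u<v$ in $S$, that is, when $S$ is an interval up to a null set.

For general $\ell$, let $S_a=\{\ell>a\}$ and $p_a=|S_a|$. When $p_a>0$, Jensen's inequality gives
$$\int_{S_a}\log\frac\ell m\le p_a\log\left(\frac1{p_a}\int_{S_a}\frac\ell m\right)\le p_a\log\frac1{p_a}. \tag{S.2}$$
Bound the last expression by the indicator case, and integrate over $a>0$ using
$$\int_0^\infty1_{S_a}\,da=\ell,\qquad\int_0^\infty|1_{S_a}(u)-1_{S_a}(v)|\,da=|\ell(u)-\ell(v)|.$$
This yields (S.1). The interchanges are valid because the negative parts of $\ell\log(\ell/m)$ and $b\ell$ are integrable.

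Equality throughout (S.2) holds exactly when $\ell$ is constant on $S_a$ and zero elsewhere. Together with the indicator case, this proves the equality statement. ∎

Now apply the lemma to $\ell_z(u)=f\{z-Q(u)\}$. Its integral $f^*(z)$ is the density of $Y^*$, and all terms vanish when $f^*(z)=0$. Integrate (S.1) over $z\in\mathbb R$. The left side becomes
$$\int\!\!\int_0^1 f\{z-Q(u)\}\log\frac{f\{z-Q(u)\}}{f^*(z)}\,du\,dz=\Delta(Y,\epsilon).$$
The first term on the right becomes $\mathcal J(\omega_Y,Q)$. The second becomes $\int_0^1b=0$, because $\int\ell_z(u)\,dz=1$ for every $u$. This proves (3.1).

If $Y$ is uniform on an interval, the monotonicity of $Q$ makes each $\ell_z$ a multiple of the indicator of an interval, so equality holds. Finally, $\omega_Y(t)\le\min(\tau_Yt,1)$, and the equality case for the pair $(U,\tau_Y\epsilon)$ gives (3.2). ∎

### II. Proofs of Theorem 2 and Corollary 2

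*Proof of Theorem 2.* The upper bound is Theorem 1. For the lower bound, note that an admissible $\omega$ is nondecreasing. Let $\omega_n$ interpolate it linearly at the points $w_j=jt_0/2^n$, $j\ge0$. Then $\omega_n$ is concave, $\omega_n\uparrow\omega$, and
$$\omega_n(t)=\sum_{j=1}^{2^n}p_j\min(t/w_j,1),$$
where $p_j\ge0$ is $w_j$ times the drop in slope at $w_j$. Evaluation at $t_0$ gives $\sum p_j=1$.

Let $K$ have law $(p_j)$, independently of $(U,\epsilon)$, and set $Y=MK+w_KU$ with $M>t_0$. This outcome has a step density, and $\omega_Y\le\omega_n$ by the triangle inequality. Its components have disjoint supports, so
$$H(Y)=H(K)+H(Y\mid K),\qquad H(Y^*)=H(K)+H(Y^*\mid K)-H(K\mid Y^*).$$
By the equality case of Theorem 1,
$$\Delta(Y,\epsilon)=\sum_jp_j\Delta(w_jU,\epsilon)-H(K\mid Y^*)=\mathcal J(\omega_n,Q)-H(K\mid Y^*).$$
As $M\to\infty$, rounding $Y^*/M$ recovers $K$ with probability tending to one. Fano's inequality then gives $H(K\mid Y^*)\to0$. Let $n\to\infty$ and use monotone convergence. ∎

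*Proof of Corollary 2.* For $0<t<1$, the Cauchy–Schwarz inequality gives
$$\int_0^{1-t}\{Q(u+t)-Q(u)\}\,du=\int_0^1Q\,\{1_{(1-t,1)}-1_{(0,t)}\}\le\sqrt{2t\sigma}.$$
Since $\omega$ is concave and nondecreasing with $\omega(0)=0$, Jensen's inequality yields
$$\mathcal J(\omega,Q)\le\int_0^1\omega(\sqrt{2t\sigma})\,\frac{dt}t=2D(\sqrt{2\sigma}).$$
For uniform noise, $Q(u)=\sqrt{12\sigma}\,(u-\frac12)$. Restricting the integral to $t\le\frac12$ gives
$$\mathcal J(\omega,Q)=\int_0^1(1-t)\,\omega(t\sqrt{12\sigma})\,\frac{dt}t\ge\tfrac12D(\sqrt{3\sigma})\ge\tfrac12D(\sqrt{2\sigma}).$$
Theorem 2 now gives both bounds. If $D(1)<\infty$, the upper bound tends to zero with $\sigma$. Otherwise the supremum is infinite for every $\sigma$, and Remark 1 supplies a GEM whose sign is reversed. ∎

### III. Proofs of Theorem 3 and Corollary 1

Define
$$\theta_\lambda(y)=\sum_{k\in\mathbb Z}e^{-\lambda(y+k)^2},\qquad q_\lambda(y)=\frac{e^{-\lambda y^2}}{\theta_\lambda(y)} .$$
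Since $\sum_kq_\lambda(y+k)=1$, the function $q_\lambda$ is a probability density. On each translate of $\mathbb Z$ it is a discrete Gaussian law, the classical entropy maximizer at fixed second moment.

*Step 1: an integral formula for $B$.* Jacobi's triple product states that, for $0<a<1$ and $z>0$,
$$\sum_{k\in\mathbb Z}a^{k^2}z^k=\prod_{m\ge1}(1-a^{2m})(1+a^{2m-1}z)(1+a^{2m-1}/z).$$
Taking $a=e^{-\lambda}$ and $z=e^{-2\lambda y}$ gives
$$\theta_\lambda(y)=e^{-\lambda y^2}\prod_{m\ge1}(1-e^{-2m\lambda})\{1+e^{-2\lambda(m-1/2+y)}\}\{1+e^{-2\lambda(m-1/2-y)}\}.$$
Integrate the logarithm over $(-\frac12,\frac12)$. The last two families of factors contribute $2\int_0^\infty\log(1+e^{-2\lambda t})\,dt=\pi^2/(12\lambda)$. Therefore
$$B(\lambda)=\frac\lambda{12}+\int_{-1/2}^{1/2}\log\theta_\lambda(y)\,dy,\qquad -B'(\lambda)=\int y^2q_\lambda(y)\,dy-\frac1{12}. \tag{S.3}$$

The second derivative of $\log\theta_\lambda(y)$ in $\lambda$ is the variance of $(y+k)^2$ under the weights $q_\lambda(y+k)$. Thus $B$ is strictly convex. Also $B(0+)=\infty$ by (S.3), and $B(\infty)=0$ by (4.1). The minimizer $\lambda(r)$ consequently exists, is unique, and satisfies $-B'\{\lambda(r)\}=r^2$.

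*Step 2: the upper bound.* Let $V$ be independent of $U$, with mean zero and variance $r^2$. The variable $U+V$ is uniform modulo one, and $\theta_\lambda$ has period one. By Gibbs' inequality and (S.3),
$$H(U+V)\le-\mathbb E\log q_\lambda(U+V)=\lambda r^2+B(\lambda), \tag{S.4}$$
with equality exactly when $U+V$ has density $q_\lambda$. Taking $V=\tau_Y\epsilon$ and using (3.2) proves $\Delta\le\Psi(r)$.

*Step 3: attainment.* With $j$ running over the positive half-integers,
$$\frac{F_\lambda(x)}{1-F_\lambda(x)}=\frac{\sum_je^{-\lambda j^2+2\lambda jx}}{\sum_je^{-\lambda j^2-2\lambda jx}} .$$
This ratio has positive derivative, tends to $0$ and $\infty$ at the two ends of the line, and is inverted by $x\mapsto-x$. Hence $F_\lambda$ is a symmetric distribution function with a smooth positive density.

Moreover, $F_\lambda(x)=\sum_{k\ge0}q_\lambda(x-\frac12-k)$. If $V\sim F_\lambda$, the density of $U+V$ is therefore
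$$F_\lambda(y+\tfrac12)-F_\lambda(y-\tfrac12)=q_\lambda(y).$$
By (S.3), $V$ has variance $-B'(\lambda)$. At $\lambda=\lambda(r)$ this variance is $r^2$, and (S.4) is an equality. After rescaling, a uniform $Y$ with $\tau_Y\epsilon\sim F_{\lambda(r)}$ attains $\Psi(r)$.

*Step 4: uniqueness.* Suppose that $\Delta=\Psi(r)$. Equality in (S.4) shows that the distribution function $F$ of $\tau_Y\epsilon$ satisfies $F(y+\frac12)-F(y-\frac12)=q_{\lambda(r)}(y)$ almost everywhere. Telescoping gives $F=F_{\lambda(r)}$, so $Q$ is a diffeomorphism from $(0,1)$ onto $\mathbb R$.

Equality must also hold in (3.1), with both sides finite. Hence (S.1) is an equality for $\ell_z$ for almost every $z$. By Lemma 1, $f\{z-Q(\cdot)\}$ is a multiple of the indicator of an interval, and so is $f$.

*Step 5: small $r$.* Since $B(\lambda)<\pi^2/(12\lambda)$, the choice $\lambda=\pi/(r\sqrt{12})$ gives $\Psi(r)<\pi r/\sqrt3$. The function $-B'$ is positive and decreasing, so $\lambda=\lambda(r)\to\infty$ as $r\to0$. From (4.1),
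$$r^2=\frac{\pi^2}{12\lambda^2}+O(e^{-2\lambda}),\qquad\Psi(r)=\frac{\pi^2}{6\lambda}+O(\lambda e^{-2\lambda}).$$
Thus $\Psi(r)/r\to\pi/\sqrt3$. ∎

*Proof of Corollary 1.* By (4.1), $\Psi(r)<C$ if and only if $r^2<T(C)$, which gives sufficiency. For the converse, take $X$ uniform on $(0,e^C/\tau)$, $g(x)=e^{-C}x$, and the extremal noise of Theorem 3. The choice $\lambda=\pi^2/(6C)$ shows that $T(C)>3C^2/\pi^2$. The asymptotic statement follows from Step 5 and the monotonicity of $\Psi$. ∎

### IV. Proof of Theorem 4

*Upper bound.* Rescale so that $I(Y)=1$ and $\sigma\le s<1$. Write $\psi=\sqrt f$, $f_x=f(\cdot-x)$ and $\psi_x=\psi(\cdot-x)$. Then
$$\int\psi'^2=\tfrac14,\qquad\int|f'|\le1,\qquad\int(\psi_x-\psi)^2\le\tfrac14x^2 .$$
Fix $\delta\in(0,1)$ and let $E_x=\{\psi\le\delta\psi_x\}$. We first show that
$$\int_{E_x}f_x\le\kappa_\delta x^2,\qquad\kappa_\delta=\frac14\left(\frac2\pi+\frac\delta{1-\delta}\right)^2. \tag{S.5}$$

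The case $x=0$ is trivial, and by reflection we may assume $x>0$. The left side is $\int_A\psi^2$, where $A=\{z:\psi(z+x)\le\delta\psi(z)\}$ is closed. For $z\in A$, let $\|\cdot\|$ be the norm of $L^2(z,z+x)$. Then
$$\psi(z+x)\le\frac\delta{1-\delta}\{\psi(z)-\psi(z+x)\}\le\frac{\delta\sqrt x}{1-\delta}\|\psi'\|.$$
Wirtinger's inequality for a function vanishing at one endpoint gives $\|\psi-\psi(z+x)\|\le(2x/\pi)\|\psi'\|$. Hence $\|\psi\|^2\le4\kappa_\delta x^2\|\psi'\|^2$.

Cover $A\cap[-M,\infty)$ by disjoint intervals $[z,z+x)$, each starting at the smallest point of this set not yet covered. Summing over these intervals and letting $M\to\infty$ proves (S.5).

Next define
$$h(y)=2\int\frac{f(t)+|f'(t)|}{1+(y-t)^2}\,dt,$$
so that $\int h\le4\pi$. We have $f(z)\le\int_{|t-z|\le1/2}(f+|f'|)\,dt$. For $z=y-x$ and $|t-z|\le\frac12$, we also have $1+(y-t)^2\le2(1+x^2)$. Consequently $f_x\le(1+x^2)h$ for every $x$.

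Mutual information is at most the average relative entropy of the conditional laws with respect to any fixed density. Choosing the density proportional to $f+sh$ gives
$$\Delta(Y,\epsilon)\le4\pi s+\mathbb E\int f_\epsilon\log\frac{f_\epsilon}{f+sh}. \tag{S.6}$$

Condition on $\epsilon=x$. On $E_x$, the logarithm is at most $\log(1/s)+\log(1+x^2)$. By (S.5), this set contributes at most $\kappa_\delta x^2\log(1/s)+x^2$.

Outside $E_x$ we have $\psi>\delta\psi_x$. The inequality $t\log t\le(t-1)+(t-1)^2$ then gives
$$f_x\log\frac{f_x}{f+sh}\le f_x-f+\frac{(f_x-f)^2}f\le f_x-f+\frac4{\delta^2}(\psi_x-\psi)^2 .$$
Since $\int_{E_x^c}(f_x-f)=\int_{E_x}(f-f_x)\le0$, the complement contributes at most $x^2/\delta^2$. Substitution in (S.6) yields
$$\Gamma(s)\le s\{\kappa_\delta\log(1/s)+1+\delta^{-2}+4\pi\}.$$
Divide by $s\log(1/s)$, let $s\to0$, and then let $\delta\to0$. Since $\kappa_\delta\to\pi^{-2}$, the upper bound follows.

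*Lower bound.* We use rare noise values of fixed size, as in the on–off signalling of Verdú (1990). Fix $L>0$ and let
$$f(y)=\frac2{1+L}\begin{cases}\cos^2\{\pi y/(2L)\},&-L\le y\le0,\\ \cos^2(\pi y/2),&0<y\le1,\\0,&\text{otherwise.}\end{cases}$$
Direct integration gives $I(Y)=\pi^2/L$ and $m:=\mathbb P(Y>0)=1/(1+L)$.

For small $s$, let $\beta$ be Bernoulli with parameter $p=Ls/\pi^2$, and put $\epsilon=\beta-p$. Then $\sigma I(Y)\le s$. The event $\{Y^*>1-p\}$ has probability $m$ given $\beta=1$ and probability zero given $\beta=0$. With $H_2$ denoting binary entropy, data processing gives
$$\Delta(Y,\epsilon)\ge H_2(pm)-pH_2(m)\ge pm\log(1/p)-p\log2 .$$
Therefore
$$\liminf_{s\to0}\frac{\Gamma(s)}{s\log(1/s)}\ge\frac{L}{(1+L)\pi^2}.$$
Letting $L\to\infty$ completes the proof. ∎
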